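\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Complexity analysis of an inexact interior-point method\\ with arbitrary fixed regularization for linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization parameters $\rho,\delta>0$ keep the normal equations of an interior-point method uniformly well conditioned, provided that they are not driven to zero. Cornelis and Vanroose showed finite termination of a regularized inexact method for sufficiently small $\rho$ and $\delta$. We show that their method can stall without this restriction, and we modify it so that every choice of $\rho$ and $\delta$ is allowed. Each iteration solves one regularized linear system approximately. Given a radius $\omega$, the method finds an $\epsilon$-accurate solution, or establishes that no optimal solution has norm at most $\omega$, in
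\[
O\Bigl(\sqrt n\,\log\frac1\epsilon+\sqrt{\rho\delta}\;H\log\Bigl(1+\frac{\omega}{H\epsilon}\Bigr)\Bigr)
\]
iterations. Here $n$ is the number of variables and $H$ is an error-bound constant, which need not be known. Neither full rank nor feasibility is assumed. The cost of regularization is thus added to the classical iteration bound instead of multiplying it. We also prove that, in sufficiently large dimension, the second term is optimal up to a constant among deterministic methods that use matrix-vector products and regularized linear solves.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$, $b\in\R^m$ and $c\in\R^n$. This paper concerns the pair of linear programs
\begin{equation}\label{eq:lp}
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.
\end{equation}
The matrix $A$ may be rank deficient and either problem may be infeasible. We write $u=(x,y)$ and
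\[
F(u,z)=(c-A^Ty-z,\ Ax-b),
\]
and we call $(u,z)$ \emph{complementary} if $(x,z)\ge0$ and $x^Tz=0$. The Karush--Kuhn--Tucker (KKT) conditions say that $(u,z)$ is optimal exactly when it is complementary and $F(u,z)=0$. As in \cite{CV}, an \emph{$(\epsilon,\epsilon_p,\epsilon_d)$-solution} is a point with
\[
(x,z)\ge0,\qquad x^Tz\le\epsilon,\qquad \|Ax-b\|\le\epsilon_p,\qquad \|A^Ty+z-c\|\le\epsilon_d .
\]
Unmarked norms are Euclidean for vectors and spectral for matrices.

A regularized primal-dual interior-point method obtains its search directions from systems
\begin{equation}\label{eq:reg}
\begin{pmatrix}A&\delta I&0\\-\rho I&A^T&I\\Z&0&X\end{pmatrix}
\begin{pmatrix}\Delta x\\\Delta y\\\Delta z\end{pmatrix}
=\begin{pmatrix}\xi\\\zeta\\\eta\end{pmatrix},
\end{equation}
where $X=\diag(x)$ and $Z=\diag(z)$; see \cite{AG,FO}. Block elimination leads to a matrix
\begin{equation}\label{eq:normalmatrix}
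A(\Theta+\rho I)^{-1}A^T+\delta I
\end{equation}
with $\Theta$ diagonal and positive definite. Its condition number is at most $1+\|A\|^2/(\rho\delta)$, however close the iterate is to the boundary. A Krylov solver or a low-precision factorization benefits from this only while $\rho\delta$ is not too small. One would therefore like the linear solver, and not the requested accuracy, to determine $\rho$ and $\delta$.

Cornelis and Vanroose \cite{CV} inserted \eqref{eq:reg} into Korzak's inexact version \cite{Korzak} of the method of Kojima, Megiddo and Mizuno \cite{KMM}. Their main result \cite[Theorem 2.3]{CV} states finite termination for sufficiently small $\rho$ and $\delta$. The thresholds in the proof shrink with the tolerances, and there is no iteration bound in terms of the data. The method may also stop because an iterate is large, in which case nothing is proved about the problem \cite[Remark 2.4]{CV}.

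Other analyses follow one of two routes. On the first, the regularization vanishes. Pougkakiotis and Gondzio \cite{PG1,PG2} and Chu, Santos and Udell \cite{CSU} set $\rho=\delta$ equal to the barrier parameter and obtain $O(n^4\log(1/\epsilon))$ iterations, with inexact directions in \cite{PG2,CSU}. Central paths with a vanishing quadratic term are also studied in \cite{ZL,SS,MSS,CSO}, and \cite{SS,MSS} give iteration bounds for following them.

On the second route, due to Cipolla and Gondzio \cite{CG}, the regularization is fixed and an interior-point method solves the subproblems of an outer proximal point loop. Their asymptotic outer rate amounts to $O((1+\max\{\rho,\delta\}h_0)^2\log(1/\epsilon))$ subproblems, where $h_0$ is a local error-bound constant. Cipolla, Gondzio and Zanetti \cite{CGZ} prove a polynomial bound for the inexact inner loop. These two papers are the closest to ours. Outer loops of this kind can be accelerated by Halpern's anchoring \cite{Halpern,Lieder} and by restarts; see \cite{AHLL,LY} for first-order methods and \cite{HAL} for proximal augmented Lagrangian methods. The resulting estimate for the number of Newton systems is still a product of an outer and an inner bound.

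We give a single-loop method for which the estimate is a sum. For all $\rho,\delta>0$ it needs
\begin{equation}\label{eq:headline}
O\Bigl(\sqrt n\,L+\sqrt{\rho\delta}\;H\log\Bigl(1+\frac{\omega}{H\epsilon^*}\Bigr)\Bigr),
\qquad \epsilon^*=\min\{\epsilon/\omega,\epsilon_p,\epsilon_d\},
\end{equation}
inexact solves with matrices \eqref{eq:normalmatrix}. The implied constant is absolute, $L$ is the logarithm of the ratio of an initial residual bound to $\epsilon^*$, and $H$ is defined in \eqref{eq:H}. The second term never exceeds $\sqrt{\rho\delta}\,\omega/\epsilon^*$. If no $(\epsilon,\epsilon_p,\epsilon_d)$-solution is returned, then no optimal solution has $\|(x,y)\|\le\omega$; this is the type of conclusion known for exact methods \cite{Mizuno}. To our knowledge, both the additive bound and the matching lower bound for its second term are new.

The method differs from that of \cite{CV} in its right-hand side, starting point, neighborhood, step-length and residual test. Its analysis rests on one observation: whenever the boundary forces a short step, the same second-order terms produce a decrease in a potential function. This bounds the number of short steps, so no lower bound on the step-length is needed.

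Section~\ref{sec:alg} presents the method and proves \eqref{eq:headline}. Section~\ref{sec:impl} treats the linear systems. Section~\ref{sec:examples} contains the stalling example and the lower bound, and Section~\ref{sec:concl} lists some open questions.

\section{Description of the algorithm}\label{sec:alg}

Fix $\rho,\delta>0$ and put $\lambda=\sqrt{\rho\delta}$. We work with equal regularization parameters, both at least $\lambda$. Section~\ref{sec:reform} shows that the resulting normal matrix is a scalar multiple of \eqref{eq:normalmatrix} with the prescribed $\rho$ and $\delta$.

For an \emph{anchor} $a=(a_x,a_y)\in\R^{n+m}$ and a weight $\theta>0$, consider the proximal problem \cite{Rockafellar,FO}
\begin{equation}\label{eq:prox}
\min_{x,y}\ c^Tx+\frac\theta2\|x-a_x\|^2+\frac\theta2\|y\|^2
\quad\text{subject to}\quad Ax+\theta(y-a_y)=b,\ x\ge0 .
\end{equation}
It is feasible and strongly convex. By its KKT conditions there is a complementary point with
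\begin{equation}\label{eq:proxkkt}
F(u,z)+\theta(u-a)=0 .
\end{equation}
We track the solutions of \eqref{eq:proxkkt} with $Xz=\mu e$, where $e$ is the vector of ones and $\mu>0$ decreases. The weight $\theta$ may fall far below $\lambda$. It then appears only in the right-hand side of the linear system, while the matrix keeps the larger parameter $\lambda$.

A \emph{state} is a tuple $(u,z,a,\theta,\mu)$ with $\theta,\mu>0$. Given a parameter $\sigma\in(0,1/2]$, we associate with it the scalars
\begin{equation}\label{eq:scalars}
\nu=\sqrt{n\mu\theta},\qquad R=\frac{8\nu}{\theta},\qquad
t=\min\Bigl\{\sigma,\frac\theta\lambda\Bigr\},\qquad \kappa=\frac t{64},
\end{equation}
and the two residuals and the potential
\[
g=F(u,z)+\theta(u-a),\qquad f=\frac{Xz}{\mu}-e,\qquad
\Phi=\frac{\|g\|^2}{\nu^2}+\frac{5\|f\|^2}{nt}.
\]
The number $\nu$ is the current scale of the infeasibility, and $R$ is meant to bound the distance from the anchor to an optimal solution. Our neighborhood is the set of states
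\[
\mathcal N=\{(u,z,a,\theta,\mu):\ (x,z)>0,\ \|f\|_\infty\le1/2,\ \Phi\le1\}.
\]
Iteration numbers are superscripts for vectors and subscripts for scalars. The initial state is
\begin{equation}\label{eq:init}
\begin{gathered}
x^0=\frac{\omega e}{8\sqrt n},\qquad y^0=0,\qquad a^0=0,\qquad
\nu_0=\max\{\|(c,Ax^0-b)\|,\ \lambda\omega,\ \epsilon^*\},\\
\theta_0=\frac{8\nu_0}{\omega},\qquad z^0=\theta_0x^0,\qquad \mu_0=\frac{\theta_0\omega^2}{64n}.
\end{gathered}
\end{equation}
This agrees with \eqref{eq:scalars} and gives $R_0=\omega$, $f^0=0$ and $g^0=(c,Ax^0-b)$. Hence the initial state lies in $\mathcal N$.

The method is stated as Algorithm~\ref{alg}, with the convention $1/\infty=0$. It reduces $\theta$ until $\theta\le1/(12h)$, and from then on it moves the anchor instead. The parameter $h$ is an estimate of the error-bound constant and will be eliminated in Corollary~\ref{cor}.

\begin{algorithm}[ht]
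\caption{Anchored inexact interior-point method}\label{alg}
\begin{algorithmic}[1]
\STATE Input: any $\rho,\delta,\omega,\epsilon,\epsilon_p,\epsilon_d>0$, $\sigma\in(0,1/2]$ and $h\in(0,\infty]$. Start from \eqref{eq:init}.
\FOR{$k=0,1,2,\dots$}
\STATE If $(u^k,z^k)$ is an $(\epsilon,\epsilon_p,\epsilon_d)$-solution, return it.\label{l:sol}
\STATE If $\|u^k-a^k\|>2R_k$, stop without a solution.\label{l:far}
\STATE Put $\lambda_k=\theta_k/t_k\ge\lambda$ and
\[
(\zeta^k,-\xi^k)=F(u^k,z^k)+(1-\kappa_k)\theta_k(u^k-a^k),\qquad
\eta^k=(1-\kappa_k)\mu_ke-X^kz^k .
\]
\STATE Find any direction such that
\begin{equation}\label{eq:newton}
\begin{pmatrix}A&\lambda_kI&0\\-\lambda_kI&A^T&I\\Z^k&0&X^k\end{pmatrix}
\begin{pmatrix}\Delta x^k\\\Delta y^k\\\Delta z^k\end{pmatrix}
=\begin{pmatrix}\xi^k+r^k\\\zeta^k+s^k\\\eta^k\end{pmatrix},
\qquad \|(r^k,s^k)\|\le\frac{\sqrt{t_k}\,\nu_k}{4}.
\end{equation}
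\STATE Put $p^k_i=\Delta x_i^k\Delta z_i^k/\mu_k$ for $i=1,\dots,n$, and $\alpha_k=1/\max\{1,10\|p^k\|_\infty\}$.
\STATE Put $(u^{k+1},z^{k+1})=(u^k,z^k)+\alpha_k(\Delta u^k,\Delta z^k)$ and $\mu_{k+1}=(1-\alpha_k\kappa_k)\mu_k$.
\STATE If $\theta_k>1/(12h)$, put $\theta_{k+1}=(1-\alpha_k\kappa_k)\theta_k$ and $a^{k+1}=a^k$.\label{l:theta}
\STATE If $\theta_k\le1/(12h)$, put $\theta_{k+1}=\theta_k$ and $a^{k+1}=a^k+\alpha_k\kappa_k(u^k-a^k)$.\label{l:anchor}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We will repeatedly use the identity
\begin{equation}\label{eq:skew}
(u-u')^T\bigl(F(u,z)-F(u',z')\bigr)=-(x-x')^T(z-z'),
\end{equation}
which holds because the terms containing $A$ cancel. The first lemma describes a single iteration.

\begin{lemma}[Change of the potential]\label{lem:step}
Suppose that state $k$ lies in $\mathcal N$ and that Algorithm~\ref{alg} does not stop in iteration $k$. Then state $k+1$ lies in $\mathcal N$ and
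\begin{equation}\label{eq:potential}
\Phi_{k+1}\le\Phi_k+\frac{\alpha_kt_k}{3}-\frac{\alpha_k\|p^k\|_1}{6nt_k}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$, except in $\lambda_k$, and mark the new state with a plus sign.

We begin with the complementarity products. For $0\le\alpha'\le\alpha$, the last block of \eqref{eq:newton} gives
\[
\frac{(x_i+\alpha'\Delta x_i)(z_i+\alpha'\Delta z_i)}{\mu}-(1-\alpha'\kappa)=(1-\alpha')f_i+(\alpha')^2p_i .
\]
Since $\alpha\|p\|_\infty\le1/10$, the right-hand side has absolute value at most $(1-\alpha')/2+\alpha'/10\le(1-\alpha'\kappa)/2$. The products therefore stay positive along the step, so $(x^+,z^+)>0$, and $\|f^+\|_\infty\le1/2$. Moreover $(1-\alpha\kappa)f^+=(1-\alpha)f+\alpha(\alpha p)$. Convexity and $\|\alpha p\|^2\le\|p\|_1/10$ yield
\begin{equation}\label{eq:fplus}
(1-\alpha\kappa)^2\|f^+\|^2\le(1-\alpha)\|f\|^2+\frac{\alpha\|p\|_1}{10}.
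\end{equation}
Next, $4x_iz_i\Delta x_i\Delta z_i\le(z_i\Delta x_i+x_i\Delta z_i)^2=\mu^2(f_i+\kappa)^2$ and $x_iz_i\ge\mu/2$. Thus $p_i\le f_i^2+\kappa^2$. Writing $p_i=2\max\{p_i,0\}-|p_i|$, we obtain
\begin{equation}\label{eq:dxdz}
\Delta x^T\Delta z\le\mu\bigl(2\|f\|^2+2n\kappa^2-\|p\|_1\bigr).
\end{equation}

We turn to the residual $g$. Put
\[
\tilde g=g-\kappa\theta(u-a),\qquad v=(-s,r),\qquad
\Delta F=(-A^T\Delta y-\Delta z,\ A\Delta x),\qquad \ell=\lambda_k-\theta_+ .
\]
The first two blocks of \eqref{eq:newton} read $\Delta F+\lambda_k\Delta u=-\tilde g+v$. On both lines \ref{l:theta} and \ref{l:anchor} we have $\theta_+(u-a^+)=(1-\alpha\kappa)\theta(u-a)$. Consequently
\begin{equation}\label{eq:gplus}
g^+=(1-\alpha)g+\alpha\hat g,\qquad\text{where}\quad
\hat g=\tilde g+\Delta F+\theta_+\Delta u=v-\ell\Delta u .
\end{equation}
From $t/(1+t)\le(1-\kappa)t\le\theta_+/\lambda_k\le t\le1/2$ we get $\lambda_k/2\le\ell\le\lambda_k$ and $\theta_+/\ell\ge t$. By \eqref{eq:skew}, $\Delta u^T\Delta F=-\Delta x^T\Delta z$, and so
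\begin{align*}
2(\hat g-v)^T(\hat g-\tilde g)
&=2\ell\,\Delta x^T\Delta z-\frac{2\theta_+}{\ell}\|\hat g-v\|^2\\
&\le2\ell\,\Delta x^T\Delta z-t\|\hat g\|^2+2t\|v\|^2 .
\end{align*}
The left-hand side equals $\|\hat g\|^2-\|\tilde g\|^2-\|v\|^2+\|\hat g-\tilde g-v\|^2$. It follows that
\begin{equation}\label{eq:energy}
(1+t)\|\hat g\|^2\le\|\tilde g\|^2+2\|v\|^2+2\ell\,\Delta x^T\Delta z .
\end{equation}

We estimate the three terms on the right. The algorithm did not stop on line~\ref{l:far}, so $\theta\|u-a\|\le16\nu$ and
\begin{equation}\label{eq:gtilde}
\|\tilde g\|\le\|g\|+t\nu/4 .
\end{equation}
By Young's inequality and $t\le1/2$,
\[
\frac{\|\tilde g\|^2}{1+t}\le\frac{1+t/2}{1+t}\|g\|^2+\frac{1+2/t}{1+t}\,\frac{t^2\nu^2}{16}
\le\Bigl(1-\frac t3\Bigr)\|g\|^2+\frac{t\nu^2}{8}.
\]
The residual test in \eqref{eq:newton} gives $2\|v\|^2\le t\nu^2/8$. For the last term we use \eqref{eq:dxdz} together with
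\[
\frac23\lambda_k\le\frac{2\ell}{1+t}\le2\lambda_k,\qquad
\frac{\lambda_k\mu}{\nu^2}=\frac1{nt},\qquad \frac{4\kappa^2}{t}=\frac t{1024}.
\]
Dividing \eqref{eq:energy} by $(1+t)\nu^2$, we arrive at
\begin{equation}\label{eq:ghat}
\frac{\|\hat g\|^2}{\nu^2}\le\Bigl(1-\frac t3\Bigr)\frac{\|g\|^2}{\nu^2}+\frac{257\,t}{1024}+\frac{4\|f\|^2}{nt}-\frac{2\|p\|_1}{3nt}.
\end{equation}

Finally, $\nu_+\ge(1-\alpha\kappa)\nu$ and $t_+\ge(1-\alpha\kappa)t$. We apply convexity to \eqref{eq:gplus} and insert \eqref{eq:fplus} and \eqref{eq:ghat}:
\begin{align*}
(1-\alpha\kappa)^3\Phi_+
&\le\frac{\|g^+\|^2}{\nu^2}+\frac{5(1-\alpha\kappa)^2\|f^+\|^2}{nt}\\
&\le\Bigl(1-\frac{\alpha t}3\Bigr)\frac{\|g\|^2}{\nu^2}+\Bigl(1-\frac\alpha5\Bigr)\frac{5\|f\|^2}{nt}+\frac{257\,\alpha t}{1024}-\frac{\alpha\|p\|_1}{6nt}\\
&\le\Bigl(1-\frac{\alpha t}3\Bigr)\Phi+\frac{257\,\alpha t}{1024}-\frac{\alpha\|p\|_1}{6nt}.
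\end{align*}
We have $(1-\alpha\kappa)^3\ge1-48\alpha t/1024$ and $(257+48)/1024<1/3$. Hence $\Phi\le1$ implies $\Phi_+\le1$. This in turn gives $\Phi_+\le(1-\alpha\kappa)^3\Phi_++48\alpha t/1024$, and \eqref{eq:potential} follows.
\end{proof}

To interpret a stop on line~\ref{l:far} we need an error bound. Let $d(u)$ be the distance from $u$ to the set of optimal pairs $(x,y)$ of \eqref{eq:lp}, with $d=\infty$ if this set is empty. The set is closed and convex, so $d$ is convex. If $d(0)\le\omega$, let $H$ be the smallest number in $[0,\infty)$ such that
\begin{equation}\label{eq:H}
d(u)\le H\|F(u,z)\|\qquad\text{for all complementary $(u,z)$ with $d(u)\le\omega$.}
\end{equation}
Such a number exists. Indeed, by Robinson's theorem on polyhedral multifunctions \cite{Robinson}, there are $h_0,\epsilon_0>0$ such that $d(u)\le h_0\|F(u,z)\|$ for all complementary points with $\|F(u,z)\|\le\epsilon_0$. Thus $H\le\max\{h_0,\omega/\epsilon_0\}$. If $d(0)>\omega$, we put $H=\infty$. In either case $H$ depends only on $A,b,c$ and $\omega$.

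\begin{lemma}[Position of the iterate]\label{lem:anchor}
Suppose that $d(0)\le\omega$, and consider a state in $\mathcal N$ with $d(a)\le R\le\omega$. Then $\|u-a\|\le5R/4$. If also $\theta H\le1/12$, then $d(u)\le R/3$.
\end{lemma}

\begin{proof}
Let $(\bar u,\bar z)$ be a complementary solution of \eqref{eq:proxkkt}, and let $(u^*,z^*)$ be optimal with $\|a-u^*\|=d(a)$. By \eqref{eq:skew},
\[
\theta(\bar u-u^*)^T(a-\bar u)=\bar x^Tz^*+(x^*)^T\bar z\ge0 .
\]
Hence $\|\bar u-u^*\|^2+\|a-\bar u\|^2\le\|a-u^*\|^2\le R^2$. In particular $\|a-\bar u\|\le R$ and $d(\bar u)\le\omega$, so \eqref{eq:H} gives $d(\bar u)\le H\theta R$. A second application of \eqref{eq:skew} shows that
\[
(u-\bar u)^Tg=\theta\|u-\bar u\|^2-(x-\bar x)^T(z-\bar z)\ge\theta\|u-\bar u\|^2-x^Tz .
\]
In $\mathcal N$ we have $\|g\|\le\nu$ and $\theta x^Tz\le\frac32n\mu\theta=\frac32\nu^2$. The number $q=\theta\|u-\bar u\|/\nu$ therefore satisfies $q^2\le q+3/2$. So $q\le2$, which means $\|u-\bar u\|\le R/4$. Both claims follow from the triangle inequality.
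\end{proof}

The iteration bound is expressed through
\[
L=\log\frac{18\nu_0}{\epsilon^*}>2,\qquad
\Psi(h)=h\log\Bigl(1+\frac{\omega}{h\epsilon^*}\Bigr).
\]
With $\Psi(0)=0$ and $\Psi(\infty)=\omega/\epsilon^*$, the function $\Psi$ is continuous and strictly increasing on $[0,\infty]$.

\begin{theorem}\label{thm:main}
For all data $A,b,c$, all $\rho,\delta>0$ and all directions satisfying \eqref{eq:newton}, Algorithm~\ref{alg} stops after at most
\begin{equation}\label{eq:count}
\Bigl(2600\,n\sigma+\frac{128}{\sigma}\Bigr)L+2048\sqrt{\rho\delta}\;\Psi(h)
\end{equation}
steps. If $d(0)\le\omega$ and $h\ge H$, it returns an $(\epsilon,\epsilon_p,\epsilon_d)$-solution. In particular, for $h=\infty$ a stop on line~\ref{l:far} proves that \eqref{eq:lp} has no optimal solution with $\|(x,y)\|\le\omega$.
\end{theorem}

\begin{proof}
Suppose that steps $0,\dots,N-1$ are carried out, where $N\ge1$. By Lemma~\ref{lem:step}, states $0,\dots,N$ lie in $\mathcal N$. The sequences $\theta_k$ and $R_k=8\sqrt{n\mu_k/\theta_k}$ do not increase, so $R_k\le\omega$. The updates also give
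\begin{equation}\label{eq:nu}
\frac{127}{128}\,\nu_k\le\nu_{k+1}\le\sqrt{1-\alpha_k\kappa_k}\;\nu_k\le\Bigl(1-\frac{\alpha_kt_k}{128}\Bigr)\nu_k .
\end{equation}
For $k<N$ there was no stop on line~\ref{l:far}, and hence
\begin{equation}\label{eq:F}
\|F(u^k,z^k)\|\le\|g^k\|+2\theta_kR_k\le17\nu_k,\qquad
(x^k)^Tz^k\le\tfrac32n\mu_k=\tfrac3{16}\nu_kR_k\le\nu_k\omega .
\end{equation}
There was no stop on line~\ref{l:sol} either, so $\nu_k>\epsilon^*/17$ for $k<N$. With \eqref{eq:nu} we conclude that
\begin{equation}\label{eq:sum}
\nu_N>\frac{\epsilon^*}{18},\qquad \sum_{k<N}\alpha_kt_k\le128\log\frac{\nu_0}{\nu_N}\le128L .
\end{equation}
We divide the steps into three classes.

First consider the $N_1$ steps with $\alpha_k<1$. For these, $\alpha_k\|p^k\|_1\ge\alpha_k\|p^k\|_\infty=1/10$. We sum \eqref{eq:potential} over all $k<N$ and use $t_k\le\sigma$, $\Phi_0\le1$ and $\Phi_N\ge0$:
\[
\frac{N_1}{60n\sigma}\le1+\frac{128L}{3}.
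\]
Since $L>2$, this gives $N_1\le2600\,n\sigma L$.

Second, by \eqref{eq:sum} there are at most $128L/\sigma$ steps with $\alpha_k=1$ and $t_k=\sigma$.

Third, consider a step with $\alpha_k=1$ and $t_k=\theta_k/\lambda<\sigma$. Because $\theta_0\ge8\lambda$, line~\ref{l:theta} has already reduced the weight at least once. The last reduction multiplied a value greater than $1/(12h)$ by at least $127/128$, so $1/h\le13\theta_k$. Also $\nu_k/\omega\le\theta_k/8$, since $R_k\le\omega$. Together these give $18\nu_k/\omega+1/h\le16\theta_k$. Now \eqref{eq:nu} implies
\[
1=\frac{\lambda t_k}{\theta_k}\le\frac{128\lambda}{\theta_k}\,\frac{\nu_k-\nu_{k+1}}{\nu_k}
\le2048\,\lambda\int_{\nu_{k+1}}^{\nu_k}\frac{d\nu}{\nu\,(18\nu/\omega+1/h)} .
\]
The intervals of integration do not overlap and lie in $[\epsilon^*/18,\infty)$. The integral over this half-line equals $\Psi(h)$, also for $h=\infty$. The third class thus has at most $2048\lambda\Psi(h)$ steps, which proves \eqref{eq:count}.

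Now let $d(0)\le\omega$ and $h\ge H$. We show by induction that $d(a^k)\le R_k$. This holds for $k=0$, and line~\ref{l:theta} changes neither the anchor nor $R_k$. If line~\ref{l:anchor} applies, then $\theta_kH\le1/12$. Convexity of $d$ and Lemma~\ref{lem:anchor} give
\[
d(a^{k+1})\le(1-\alpha_k\kappa_k)R_k+\frac{\alpha_k\kappa_kR_k}{3}\le\sqrt{1-\alpha_k\kappa_k}\;R_k=R_{k+1},
\]
where we used $1-2q/3\le\sqrt{1-q}$ for $0\le q\le3/4$. Lemma~\ref{lem:anchor} now shows that $\|u^k-a^k\|\le5R_k/4$ in every iteration. Hence the algorithm can stop only on line~\ref{l:sol}.
\end{proof}

A standard doubling argument removes the need to know $H$. Take $\sigma=1/(4\sqrt n)$ and $B_j=2^j\sqrt n\,L$. Define $h_j$ by $\lambda\Psi(h_j)=\min\{B_j,\lambda\Psi(\infty)\}$. Run Algorithm~\ref{alg} with $h=h_j$ for $j=0,1,\dots$, and finish after the first run that returns a solution or has $h_j=\infty$.

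\begin{corollary}\label{cor}
For all $A,b,c$ and all $\rho,\delta>0$, this procedure takes $O(\sqrt n\,L+\sqrt{\rho\delta}\,\Psi(H))$ steps in total, with an absolute implied constant. It returns an $(\epsilon,\epsilon_p,\epsilon_d)$-solution, or else no optimal solution has $\|(x,y)\|\le\omega$.
\end{corollary}

\begin{proof}
By \eqref{eq:count}, run $j$ takes at most $(1162+2048)B_j$ steps. Let $J$ be the first index with $B_J\ge\lambda\Psi(H)$, so that $h_J\ge H$. If $d(0)\le\omega$, run $J$ returns a solution. Otherwise $h_J=H=\infty$. In both cases the procedure ends with run $J$ at the latest, and $\sum_{j\le J}B_j\le2\max\{\sqrt n\,L,2\lambda\Psi(H)\}$. It ends without a solution only after a run with $h=\infty$, and then $d(0)>\omega$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
If $\sqrt{\rho\delta}\,H\le\sqrt n$, then $\lambda\Psi(H)\le\lambda\Psi(\sqrt n/\lambda)\le\sqrt n\,L$, and the total is $O(\sqrt n\,L)$. Up to this threshold, which does not involve the tolerances, regularization does not affect the order of the bound. For larger $\rho\delta$ and $d(0)\le\omega$, the bound still grows only like $\log(1/\epsilon^*)$.
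\end{remark}

\section{Implementation details}\label{sec:impl}

This section explains how a direction satisfying \eqref{eq:newton} can be computed. We assume exact arithmetic and again omit the iteration index, except in $\lambda_k$.

\subsection{Reduction to the normal equations}\label{sec:reform}

We use the usual elimination, as in \cite[Section 3.1]{CV}. With $D=X^{-1}Z+\lambda_kI$, let $\Delta y$ be an approximate solution of
\begin{equation}\label{eq:normal}
(AD^{-1}A^T+\lambda_kI)\Delta y=w,\qquad w=\xi+AD^{-1}(\zeta-X^{-1}\eta).
\end{equation}
Put $\Delta x=D^{-1}(A^T\Delta y-\zeta+X^{-1}\eta)$ and $\Delta z=X^{-1}(\eta-Z\Delta x)$. Then the equation in \eqref{eq:newton} holds with $s=0$, and $r$ is the residual of \eqref{eq:normal}. The matrix in \eqref{eq:normal} is positive definite, so an admissible direction always exists. Furthermore,
\[
\frac{\delta}{\lambda_k}(AD^{-1}A^T+\lambda_kI)=A(\Theta+\rho I)^{-1}A^T+\delta I,\qquad
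\Theta=\frac{\lambda_k}{\delta}X^{-1}Z+\frac{\lambda_k^2-\rho\delta}{\delta}I .
\]
Since $\lambda_k^2\ge\rho\delta$, the diagonal matrix $\Theta$ is positive definite. Every step therefore requires one system with a matrix \eqref{eq:normalmatrix}, for the same prescribed $\rho$ and $\delta$.

\subsection{Accuracy of the linear equation solver}

Let $K=1+\|A\|/\lambda$. The condition number in \eqref{eq:normal} is at most $K^2$. By \eqref{eq:gtilde} we have $\|(\xi,\zeta)\|\le9\nu/8$. Also $|\eta_i|\le\mu$ and $z_i+\lambda_kx_i\ge\sqrt{2\lambda_k\mu}$, so $\|D^{-1}X^{-1}\eta\|\le\nu/(\lambda_k\sqrt{2t})$. Hence $\|w\|\le2K\nu/\sqrt t$, and a relative residual of $t/(8K)$ in \eqref{eq:normal} suffices.

After $j$ iterations from zero, the Conjugate Gradient method has relative residual at most $2K\exp(-2j/K)$ \cite{Saad}. It thus meets the test in \eqref{eq:newton} within
\[
\Bigl\lceil\frac K2\log\frac{16K^2}{t}\Bigr\rceil
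\]
iterations. The proof of Theorem~\ref{thm:main} shows that $1/t\le\max\{1/\sigma,13\lambda h\}$. For fixed finite $h$, the work per step is therefore bounded independently of the tolerances.

\begin{remark}
The residual test of \cite{CV} is $\|r\|\le(1-\tau_1)\|Ax-b\|$ and $\|s\|\le(1-\tau_2)\|A^Ty+z-c\|$. For small regularization it can be used unchanged. Indeed, take $\sigma=1/2$ and $\lambda\le\epsilon^*/(2\omega)$. Then $\theta\ge8\nu/\omega>8\epsilon^*/(17\omega)$ gives $t=1/2$ in every step. By \eqref{eq:F}, the test with $\tau_1=\tau_2=0.99$ implies ours, and \eqref{eq:count} is $O(nL)$.

In general our test contains the additional factor $\sqrt t$. Suppose that a solver guarantees only $\|(r,s)\|\le(1-\tau)\|(\xi,\zeta)\|$ for each right-hand side, with a fixed $\tau\in(0,1]$ and an exact last block. Iterative refinement then reaches our tolerance in $\lceil\tau^{-1}\log(5/\sqrt t)\rceil$ calls with the same matrix.
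\end{remark}

\section{Worst-case examples}\label{sec:examples}

We first show that the smallness hypothesis cannot be dropped from \cite[Theorem 2.3]{CV} unless the algorithm is changed. We need the following features of \cite[Algorithm 2.1]{CV}, whose parameters include $\gamma_p,\gamma_d>0$ and $0<\beta_1<\beta_2<1$. It solves \eqref{eq:reg} with
\[
\xi=b-Ax,\qquad \zeta=c-A^Ty-z,\qquad \eta=\beta_1(x^Tz/n)e-Xz .
\]
For $n=1$, its neighborhood consists of the points with $(x,z)>0$ and
\begin{equation}\label{eq:cvnbhd}
|\xi|\le\max\{xz/\gamma_p,\epsilon_p\},\qquad |\zeta|\le\max\{xz/\gamma_d,\epsilon_d\}.
\end{equation}
It may always take a common primal and dual step $\bar\alpha_k\in[0,1]$, which preserves \eqref{eq:cvnbhd} and multiplies $xz$ by at most $1-(1-\beta_2)\bar\alpha_k$. It stops if the iterate, or the point where the search ray reaches the boundary of $(x,z)\ge0$, is an $(\epsilon,\epsilon_p,\epsilon_d)$-solution. It also stops if $\|(x,z)\|_1>\omega$.

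\begin{proposition}
Fix any $\rho,\delta>0$, $\omega\ge2$ and $\gamma_p,\gamma_d,\beta_1,\beta_2$ as above. There are a strictly feasible problem with $m=n=1$ and an admissible starting point such that \cite[Algorithm 2.1]{CV}, with exact directions and steps $\bar\alpha_k$, never stops when $\epsilon_p$ and $\epsilon_d$ are small enough.
\end{proposition}

\begin{proof}
Let $A\in(0,1]$ be a scalar to be chosen, and let $b=4A$, $c=3\gamma_pA$ and $\epsilon_p,\epsilon_d<A$. The point $(4,0,c)$ is strictly feasible. We start from $(1,0,c)$, which satisfies \eqref{eq:cvnbhd}.

Suppose that $|x^j-1|\le1/2$ for all $j\le k$. For these $j$ we have $5A/2\le\xi^j\le7A/2$. By \eqref{eq:cvnbhd} and the decrease of $xz$,
\[
\tfrac52\gamma_pA\le x^jz^j\le3\gamma_pA,\qquad z^j\le6\gamma_pA,\qquad
|\zeta^j|\le A\max\{3\gamma_p/\gamma_d,1\}.
\]
In particular $(1-\beta_2)\sum_{j<k}\bar\alpha_j\le\log(6/5)<1$. Elimination in \eqref{eq:reg} gives
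\[
(\rho+z^j/x^j+A^2/\delta)\Delta x^j=A\xi^j/\delta-(1-\beta_1)z^j-\zeta^j .
\]
So $|\Delta x^j|\le CA$, where $C$ depends only on the fixed parameters. It follows that $|x^{k+1}-1|\le CA(1+1/(1-\beta_2))$, which is at most $1/2$ for small $A$. By induction, all iterates satisfy the bounds above.

Since $\Delta x^k/x^k+\Delta z^k/z^k=\beta_1-1$, the search ray reaches the boundary at a step-length of at most $2/(1-\beta_1)$. For small $A$, every tested point therefore has $x\le3$ and $|Ax-b|\ge A>\epsilon_p$. Also $x^k+z^k\le2\le\omega$. No stopping test is ever met.
\end{proof}

Our second example shows that the term $\sqrt{\rho\delta}\,\Psi(H)$ is unavoidable. Consider a deterministic method that knows $b$ and $c$ and has access to $A$ through two kinds of queries. A \emph{product query} submits $(x,y)$ and receives $(Ax,A^Ty)$. A \emph{solve query} submits vectors $\zeta,\xi$ and diagonal matrices $D_1\succeq\rho I$, $D_2\succeq\delta I$, and receives the exact solution of
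\begin{equation}\label{eq:query}
-D_1x+A^Ty=\zeta,\qquad Ax+D_2y=\xi .
\end{equation}
All other computation is free. Systems with the matrix \eqref{eq:normalmatrix} are solve queries with $\zeta=0$, so a step of Algorithm~\ref{alg} can be carried out with a constant number of queries.

The proof below adapts the rotation argument of Nemirovsky \cite{Nem} for matrix-vector products; see \cite{DEM} for recent bounds in that model. The additional difficulty is that $D_1$ and $D_2$ are chosen adaptively and need not be multiples of the identity.

\begin{theorem}\label{thm:lower}
Let $\rho,\delta,\omega,h\in(0,\infty)$, $N\ge1$, $m\ge5N+5$ and $n=2m$. For every deterministic method that makes at most $N$ queries and then outputs a vector $x$, there is a problem \eqref{eq:lp} with $d(0)\le\omega$ and $H\le h$ on which
\[
\|Ax-b\|\ge\frac\omega h\exp\Bigl(-\frac{4N}{\sqrt{\rho\delta}\,h}\Bigr).
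\]
\end{theorem}

\begin{proof}
We first choose the singular values. Put
\[
\varphi(s)=4\,\frac{\lambda^2+2/h^2}{\lambda^2+s^2}-3,\qquad
\chi=\varphi(0)=1+\frac{8}{(\lambda h)^2}.
\]
For $j=0,\dots,N$, let $\chi_j=\cos(j\pi/N)$ and choose $s_j\ge\sqrt2/h$ with $\varphi(s_j)=\chi_j$. Let $\ell_j$ be the Lagrange polynomials of the nodes $\chi_j$, and let $T_N$ be the Chebyshev polynomial. The sign of $\ell_j(\chi)$ is $(-1)^j=T_N(\chi_j)$, so the weights $w_j=|\ell_j(\chi)|/T_N(\chi)$ sum to one. By interpolation and the Cauchy--Schwarz inequality, every polynomial $Q$ of degree at most $N$ with $Q(\chi)=1$ satisfies
\begin{equation}\label{eq:cheb}
\Bigl(\sum_jw_jQ(\chi_j)^2\Bigr)^{1/2}\ge\frac1{T_N(\chi)}\ge\exp\Bigl(-\frac{4N}{\lambda h}\Bigr).
\end{equation}
The last step uses $\chi\le\cosh(4/(\lambda h))$. Let $\Sigma=\diag(s_0,-s_0,\dots,s_N,-s_N)$, of order $P=2N+2$. Let $\hat b\in\R^P$ have the entry $(\omega/h)\sqrt{w_j/2}$ in both positions belonging to $j$, so that $\|\hat b\|=\omega/h$.

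Our problems have the form
\[
A=U\Sigma V^T,\qquad b=U\hat b,\qquad c=0,
\]
where $U\in\R^{m\times P}$ and $V\in\R^{n\times P}$ have orthonormal columns, and the range of $V$ lies in $W=\{(v',-v'):v'\in\R^m\}$. For $v\in W$, the positive part $v_+$ satisfies $\|v_+\|=\|v\|/\sqrt2$ and $2v_+-v\perp W$. Given $x\ge0$, put $v=V\Sigma^{-1}U^T(b-Ax)$. Then $x+2v_+$ is feasible and lies within $h\|Ax-b\|$ of $x$. Given $y$ and $z\ge0$, the distance from $y$ to $\ker A^T$ is at most
\[
\frac{h}{\sqrt2}\|A^Ty\|=h\|(A^Ty)_+\|\le h\|A^Ty+z\|.
\]
A feasible $x$ and a vector $y\in\ker A^T$ form an optimal pair. Hence $d(u)\le h\|F(u,z)\|$ whenever $(x,z)\ge0$. All these problems therefore have $d(0)\le\omega$ and $H\le h$.

Next we describe how the queries are answered, starting from any pair $(U,V)$. Let $(x^i,y^i)$ be the argument of query $i$ if it is a product query, and its answer if it is a solve query. After $k$ queries we will have numbers $\gamma_1,\dots,\gamma_k\in[0,1/\lambda^2]$, which define
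\[
q_k(s)=\prod_{i\le k}(1+\gamma_is^2),\qquad
\cL_k=\{\psi(\Sigma)q_k(\Sigma)^{-1}\hat b:\ \psi\text{ a polynomial},\ \deg\psi\le2k\}.
\]
Note that $\hat b\in\cL_k\subseteq\cL_{k+1}$ and $\dim\cL_k<P$ for $k\le N$. We maintain the following invariant: all answers are correct for the current pair $(U,V)$, and
\begin{equation}\label{eq:inv}
V^Tx^i,\quad \Sigma V^Tx^i,\quad U^Ty^i,\quad \Sigma U^Ty^i\ \in\ \cL_k\qquad(i\le k).
\end{equation}

Call a pair $(U',V')$ of the above form a \emph{modification} if it agrees with $(U,V)$ on $\cL_k$, and if $V'\cL_k^\perp\perp x^i$ and $U'\cL_k^\perp\perp y^i$ for $i\le k$. By \eqref{eq:inv}, a modification leaves $V^Tx^i$ and $U^Ty^i$ unchanged, and hence also $Ax^i$ and $A^Ty^i$. It leaves $b$ unchanged as well. So it preserves the invariant.

With $l=\dim\cL_k^\perp$, a modification of $V$ is obtained by mapping $\cL_k^\perp$ isometrically onto an $l$-dimensional subspace of $W$ orthogonal to $V\cL_k$ and to the $x^i$. Even after imposing $\dim\cL_k+1$ further linear conditions, the available space has dimension at least
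\begin{equation}\label{eq:room}
m-2(P-l)-(N+1)\ge2l .
\end{equation}
The same count applies to $U$.

For a product query $(x,y)$, choose a modification with $V\cL_k^\perp\perp x$ and $U\cL_k^\perp\perp y$, and answer correctly. Then $V^Tx,U^Ty\in\cL_k$, and the invariant holds with $\gamma_{k+1}=0$.

For a solve query, require $V\cL_k^\perp$ to be orthogonal also to $D_1^{-1}\zeta$ and to $D_1^{-1}V\cL_k$. By \eqref{eq:room}, a subspace of dimension $2l$ meets all the conditions. Diagonalize the form $v^TD_1^{-1}v$ on this subspace in an orthonormal basis, order the eigenvalues, and let $c_1\in(0,1/\rho]$ be the $l$-th one. For $i=1,\dots,l$, the plane spanned by eigenvectors $i$ and $2l+1-i$ contains a unit vector at which the form equals $c_1$. Let $V\cL_k^\perp$ be the span of these $l$ vectors. Then $V^TD_1^{-1}\zeta\in\cL_k$, and $V^TD_1^{-1}V$ maps $\cL_k$ into itself and equals $c_1I$ on $\cL_k^\perp$. Modify $U$ in the same way, using $D_2$ and $\xi$, with a constant $c_2\in(0,1/\delta]$.

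Answer with the solution $(x,y)$ of \eqref{eq:query} for the modified pair. The vectors $\hat x=V^Tx$ and $\hat y=U^Ty$ satisfy
\[
\hat x=V^TD_1^{-1}V\Sigma\hat y-V^TD_1^{-1}\zeta,\qquad
\hat y=U^TD_2^{-1}\xi-U^TD_2^{-1}U\Sigma\hat x .
\]
Thus $\hat x-c_1\Sigma\hat y$ and $\hat y+c_2\Sigma\hat x$ lie in $\cL_k$. It follows that $(I+c_1c_2\Sigma^2)\hat x$ and $(I+c_1c_2\Sigma^2)\hat y$ lie in $\cL_k+\Sigma\cL_k$. This is \eqref{eq:inv} for the new query, with $\gamma_{k+1}=c_1c_2\le1/\lambda^2$.

It remains to bound the residual of the output $x$. We may assume that exactly $N$ queries are made. A last modification achieves $V\cL_N^\perp\perp x$, so that $V^Tx\in\cL_N$. On the resulting problem the method receives the answers given above and outputs $x$. We have
\[
\|Ax-b\|=\|\phi(\Sigma)\hat b\|,\qquad \phi(s)=1-\frac{s\psi(s)}{q_N(s)},\qquad \deg\psi\le2N .
\]
The even part of $\phi$ is $\tilde\psi(s^2)/q_N(s)$, with $\deg\tilde\psi\le N$ and $\tilde\psi(0)=1$. Since $0<q_N(s)\le(1+s^2/\lambda^2)^N$,
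\[
\frac{\phi(s)^2+\phi(-s)^2}{2}\ge\Bigl(\frac{\tilde\psi(s^2)}{(1+s^2/\lambda^2)^N}\Bigr)^2 .
\]
The last fraction is a polynomial of degree at most $N$ in $(1+s^2/\lambda^2)^{-1}$. It therefore equals $Q(\varphi(s))$ for a polynomial $Q$ with $\deg Q\le N$ and $Q(\chi)=1$. Consequently $\|Ax-b\|^2\ge(\omega/h)^2\sum_jw_jQ(\chi_j)^2$, and \eqref{eq:cheb} completes the proof.
\end{proof}

\begin{remark}
Let $\epsilon^*=\epsilon_p$ and $h\in(0,\infty]$. Suppose that $N$ queries suffice to reach $\|Ax-b\|\le\epsilon_p$ on all problems of the size in Theorem~\ref{thm:lower} with $d(0)\le\omega$ and $H\le h$. Applying the theorem with $h'=\min\{h,\omega/(2\epsilon^*)\}$ gives
\[
N\ge\frac{\lambda h'}4\log\frac{\omega}{h'\epsilon^*}\ge\frac{\sqrt{\rho\delta}\;\Psi(h)}{12}.
\]
For $h'=h$ the second inequality follows from $2\log q\ge\log(1+q)$ for $q\ge2$. Otherwise it follows from $(\log2)/8>1/12$ and $\Psi(h)\le\omega/\epsilon^*$. So the second term of \eqref{eq:headline} has the optimal dependence on $\rho,\delta,\omega,H$ and $\epsilon^*$, even for methods that solve their systems exactly.
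\end{remark}

\section{Conclusions and outlook}\label{sec:concl}

An inexact interior-point method for linear programming can keep any prescribed regularization throughout the computation, without assumptions on rank or feasibility. Its iteration bound is the classical term $\sqrt n\,L$ plus a term proportional to $\sqrt{\rho\delta}$. In large dimension, no deterministic method based on the same linear systems can improve the second term by more than a constant factor. We do not claim that the first term is optimal.

The constants in Algorithm~\ref{alg} were chosen to keep the proof short, and the method has not been tested numerically. A practical version would choose $\kappa_k$ and $\alpha_k$ by monitoring the computable potential $\Phi$. A rounding-error analysis for the mixed-precision solver of \cite{CV} would also be useful, since $\rho\delta$ can now be matched to the working precision. Finally, we do not know whether the factor $\sqrt{t_k}$ can be removed from the residual test, or whether Theorem~\ref{thm:lower} extends to randomized methods.

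\end{document}
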